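# How Many Retraining Rounds Does Budgeted Crowdsensing Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A collector that buys labels from the crowd retrains its model only a few times, and in between it scores instances with a stale model. We determine how many rounds are needed to compete with the best offline policy that retrains after every label, when the data utility is adaptive monotone and adaptive submodular. The answer is governed by the oversupply $m$, the total price of all offered data divided by the budget. For $n$ instances of unit cost and budget $k$, a pool-based policy needs $\Theta(\min\{k,1+\log(n/k)\})$ rounds to reach any fixed ratio below $1-1/e$. The previous upper bound was $O(\log n\log k)$. Logarithmically many rounds also suffice online, with random arrivals and various costs, provided that no cost exceeds the budget of one round. For utilities in $[0,1]$ and unknown workers, $O(\varepsilon^{-2}\log(2m))$ rounds give $(1-1/e)\mathrm{OPT}-\varepsilon$. For a known set of workers, $O(\varepsilon^{-6}\log(2m))$ rounds give ratio $1-1/e-\varepsilon$. With $r$ rounds, known workers and sufficiently small costs, the optimal ratio is $m^{-1/r}$ up to a factor $O(r^2\log(2m))$.**

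***Index Terms*—Crowdsensing, Active learning, Adaptive submodularity, Budget constraint, Retraining, Online.**

## I. Introduction

Li, Wu and Zhu [1] proposed a framework for buying training data from mobile workers. Collection proceeds in rounds of equal budget. Within a round, the model is frozen, and an arriving instance is bought if its score per cost passes a threshold. The model is retrained between rounds. They motivate this design by the expense of retraining after every label, and their experiments use four rounds.

Their analysis compares one round with the best batch for that round's frozen scores. The collector, however, cares about the outcome of the whole campaign. For example, after a few labels for "walking upstairs" have been bought, many similar instances become useless but keep their high scores until the next retraining. *How many rounds make the framework competitive with a buyer who sees all workers in advance and retrains after every label?*

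**Challenges.** We study this question for adaptive submodular utilities [2]. Even offline with unit costs, the number of rounds was known only to lie between $\Omega(\log n)$ in the worst case and $O(\log n\log k)$ [3].

*First*, a frozen score does not show when an instance has become redundant. *Second*, the right threshold is unknown and depends on the labels. Parallel algorithms for deterministic utilities try all thresholds and keep the best solution, but purchases cannot be discarded. *Third*, a rejected worker never returns.

**Our approach.** We use the current scores only, and never simulate future labels.

- We drive a quantized threshold by the unspent budget. Money is then wasted at a threshold only while the supply above it shrinks, so the waste depends on $\log m$. This gives the additive guarantee for unknown workers (Theorem 1).
- For known workers, a calibration stage probes all thresholds at once, with shares tied to the utility already certified. This gives a multiplicative guarantee with no factor $\log k$ (Theorem 2).
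- For known workers and few rounds, sampling inversely to rank achieves $m^{-1/r}$ up to a factor $O(r\log(2m))$ (Theorem 3).
- A secret-sharing construction shows that the logarithm and the exponent $1/r$ are necessary, even offline with unlimited computation (Theorem 4).

In particular, at a fixed oversupply, the required number of rounds does not grow with the size of the campaign.

## II. System Model and Problem Formulation

### A. System Model

A finite set $E$ of instances is offered, one per worker. Instance $x$ has cost $c_x>0$, and the collector has a hard budget $B$. Write $c(S)=\sum_{x\in S}c_x$ and $c_{\max}=\max_x c_x$. The *oversupply* is
$$m=\max\{1,\ c(E)/B\}.$$
The labels form a random map $\phi$ on $E$, drawn from a prior with finite support. They may be arbitrarily correlated.

### B. Crowdsensing Framework

Workers arrive at independent uniform times in $[0,1]$, independently of $\phi$. This is the continuous-time form of the random-order model. A worker shows its instance and cost, and the collector decides immediately and irrevocably. A label is obtained only by purchase.

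Time is divided into rounds. Decisions in a round may use only the labels bought in earlier rounds.

### C. Data Utility

The utility of a purchased set $S$ is $f(S,\phi)\ge0$, with $f(\emptyset,\phi)=0$. A partial labeling $\psi$ records a set $S$ and its labels. The *score* of $x$ is
$$\Delta(x\mid\psi)=\mathbb E[f(S\cup\{x\},\phi)-f(S,\phi)\mid\psi],$$
and its *efficiency* is $\Delta(x\mid\psi)/c_x$. A purchased instance has score zero.

**Definition 1 (Adaptive monotone submodular utility [2]).** *For all $x$ and all partial labelings $\psi\subseteq\psi'$ of positive probability,*
$$\Delta(x\mid\psi)\ge\Delta(x\mid\psi')\ge0.$$

We assume this property throughout. For an example with an unlabeled target set $Q$, let the labels be determined by a random hypothesis. For $q\in Q$, give each pair of hypotheses that disagree on $q$ the product of their prior probabilities. Let $f_q$ be the weight of those pairs in which at least one member has been refuted. Each $f_q$ satisfies Definition 1 [4], so their average does too, and it lies in $[0,1]$. We do not claim that the heuristic score of [1] satisfies Definition 1.

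### D. Problem Formulation

A *pool-based* policy knows $E$ and may buy in any order. Let $\pi^*$ be an optimal pool-based policy that sees each label immediately and never spends more than $B$. Let $\mathrm{OPT}$ be its expected utility.

**Definition 2 (Round-limited data utility maximization).** *Using at most $r$ rounds and never spending more than $B$, maximize the expected utility $\mathrm{ALG}$. The competitive ratio is $\mathrm{ALG}/\mathrm{OPT}$.*

With *unknown workers*, an online algorithm can score only instances that have arrived. With *known workers*, it knows $E$ and the costs, but not the arrival times or labels. A pool-based policy can simulate either kind with the same number of rounds.

## III. Online Algorithm

### A. Overview

Each algorithm specifies a *rate* $a_x(t)\in[0,1]$ for every instance not yet bought. The rate depends only on $x$, on $t$, on the purchases before $t$, and on $E$ when the workers are known. If $x$ arrives at time $t$, it is bought with probability
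$$a_x(t)\exp\Big(-\int_0^t a_x(u)\,du\Big).\tag{1}$$
The integral can be computed on arrival from the stored models and thresholds. Lemma 1 shows that, under this rule, every unbought instance behaves as if it were still available. The exponential discount resembles the one used in random-order contention resolution [5].

We write $\psi_i$ for the labels bought before round $i$. The *frozen efficiency* in that round is $\Delta(x\mid\psi_i)/c_x$.

### B. Selecting Data Instances

Alg. 1 lowers the threshold as unspent money accumulates, in the manner of dual price updates [6]. Because the threshold is quantized, all instances above one level are treated alike.

**Algorithm 1: Selecting Instances**

*Input:* an interval $[t_0,t_0+\lambda]\subseteq[0,1]$, a number of rounds $r$, a step $\eta\in(0,1]$, a scale $F>0$, and a set $H$ of exempt instances.

1. Split the interval into $r$ equal rounds. Put $h=B/r$ and $\tau_\ell=(F/B)(1+\eta)^{-\ell}$ for $\ell=0,1,\dots$.
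2. Let the *backlog* $D(t)$ be $B(t-t_0)$ minus the cost of the instances outside $H$ bought during $[t_0,t)$. The current *level* is $\ell=\lfloor D(t)/h\rfloor$.
3. Set $a_x(t)=1$ if $x\in H$, or if $\ell\ge1$ and the frozen efficiency of $x$ is at least $\tau_\ell$. Otherwise set $a_x(t)=0$.

If $c_{\max}\le h$, the backlog stays nonnegative. The algorithm then spends at most $\lambda B+c(H)$.

### C. Calibrating the Efficiency Threshold

A *sampling round* has a length $\theta$, a pace $\beta$, and fixed rates $a_x\in[0,1]$ with $\sum_xa_xc_x\le\beta$. All rates drop to zero once the round has spent at least $\beta\theta$. Thus it spends at most $\beta\theta+c_{\max}$. After retraining, the *certificate* of round $i$ is
$$X_i=\theta\sum_x a_x\,\Delta(x\mid\psi_{i+1}),$$
where $a_x$ are the rates fixed at the start of that round.

Alg. 2 uses certificates to find the inputs $F$ and $H$ of Alg. 1. It requires known workers.

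**Algorithm 2: Calibrating the Threshold**

*Input:* $\varepsilon\in(0,1/4]$.

1. Put $N=\lceil\log_2(m/\varepsilon)\rceil$, $T=4N+2$, $\theta=\varepsilon/T$ and $\beta=\varepsilon B$. Run $T$ sampling rounds during $[0,\varepsilon]$, and write $Y_i=X_1+\dots+X_i$.
2. In round 1, use $a_x=\varepsilon/m$. If $Y_1=0$, all scores are zero, so stop the campaign and put $F=0$.
3. In round $i\ge2$, consider every integer $j$ with $2^jB\ge Y_{i-1}$. Let $A_j$ contain the instances of frozen efficiency at least $2^j$, and use
$$s_j=\frac14\sqrt{\frac{Y_{i-1}}{2^jB}},\qquad a_x=\sum_{j:\,x\in A_j}\frac{s_j\,\beta}{\max\{\beta,c(A_j)\}}.$$
4. Put $\kappa=(\varepsilon^2/48)^2$. Return the smallest number $F$ of the form $2^jB$ that exceeds $Y_T/\kappa$. Also return the set $H$ of instances whose efficiency under $\psi_{T+1}$ is at least $F/B$.

The shares $s_j$ sum to at most $\frac14/(1-2^{-1/2})<1$, so these are valid sampling rounds.

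### D. Selecting with Few Rounds

**Algorithm 3: Inverse-Rank Sampling** (known workers)

1. Put $\zeta=1/(2(1+\ln m))$. Run $r$ sampling rounds with $\theta=1/r$ and $\beta=B/2$.
2. In each round, let $M(x)$ be the total cost of the unbought instances whose frozen efficiency is at least that of $x$. Use $a_x=\zeta B/\max\{B,M(x)\}$.

Sorting by efficiency shows that $\sum_xa_xc_x\le\zeta B\int_0^{mB}du/\max\{B,u\}=B/2$.

## IV. Theoretical Analysis

For the analysis, let $\psi(t)$ contain the labels of all instances bought before time $t$, including those that the algorithm has not yet used. Write $\Delta_t(x)=\Delta(x\mid\psi(t))$, which is nonincreasing in $t$. Let $G(t)$ be the expected utility at time $t$. Sums weighted by rates range over unbought instances.

### A. Basic Properties

**Lemma 1.** *Under rule (1), each unbought $x$ is bought with intensity $a_x(t)$. Consequently, for bounded $Z_x(t)$ determined by the purchases and labels before $t$,*
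$$\mathbb E\sum_{x\text{ bought at }t}Z_x(t)=\mathbb E\int\sum_xa_x(t)Z_x(t)\,dt.\tag{2}$$
*Moreover, $G'(t)=\mathbb E\gamma(t)$ for almost every $t$, where $\gamma(t)=\sum_xa_x(t)\Delta_t(x)$.*

*Proof.* Fix $\phi$ and a proposed list of purchases with their times $t_x$. The list determines the rates and their integrals $I_x(t)=\int_0^ta_x$.

By induction over arrivals, the algorithm produces this list exactly when each listed instance arrives at its listed time and is accepted, and every other instance is rejected. Here the acceptance probabilities are computed from the list, so these events are independent across instances. An unlisted $x$ is rejected with probability
$$1-\int_0^1a_x(t)e^{-I_x(t)}dt=e^{-I_x(1)}.$$
Hence the list has density
$$\prod_{x\text{ listed}}a_x(t_x)e^{-I_x(t_x)}\prod_{x\text{ unlisted}}e^{-I_x(1)}.$$
This is the density of the counting process with the stated intensities, and (2) is its compensation formula.

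The same density, stopped at time $t$, depends on $\phi$ only through the purchased labels. The posterior given the history is therefore the posterior given $\psi(t)$. A purchase of $x$ at time $t$ thus has conditional expected gain $\Delta_t(x)$. □

Let $V(\psi)$ be the expected additional utility, given $\psi$, of running $\pi^*$ from scratch with a new budget $B$. The next lemma is the standard comparison argument of [2].

**Lemma 2.** *For every $t$, $\mathrm{OPT}\le G(t)+\mathbb EV(\psi(t))$. For every $\psi$, $H\subseteq E$ and $\tau\ge0$,*
$$V(\psi)\le\tau B+\sum_{x\in H}\Delta(x\mid\psi)+\sum_{x\notin H}\big(\Delta(x\mid\psi)-\tau c_x\big)^+.\tag{3}$$

*Proof.* Running the algorithm until $t$ and then running $\pi^*$ buys the same set as running them in the opposite order. In the opposite order, every purchase after $\pi^*$ has nonnegative expected gain. This proves the first claim.

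Let $p_x$ be the probability, given $\psi$, that $\pi^*$ selects $x$. Definition 1 gives $V(\psi)\le\sum_xp_x\Delta(x\mid\psi)$. Now use $0\le p_x\le1$ and $\sum_xp_xc_x\le B$. □

**Lemma 3.** *In a sampling round, $\mathbb EX_i$ is at most twice the expected gain of the round.*

*Proof.* Let $\sigma$ be the length of time for which the rates are active, and let $C$ be the amount spent. During that time, $\gamma(t)\ge X_i/\theta$. The expected gain is therefore at least $\mathbb E[X_i\sigma/\theta]$.

Since $\sum_xa_xc_x\le\beta$, applying (2) with $Z_x(t)=\gamma(t)c_x/\beta$ shows that the expected gain is also at least $\mathbb E[X_iC/(\beta\theta)]$. Either $\sigma=\theta$ or $C\ge\beta\theta$. Adding the two bounds proves the lemma. □

### B. Unknown Workers

**Lemma 4.** *Run Alg. 1 as the last stage of a budget-feasible algorithm, with $F$ and $H$ determined by time $t_0$. Assume that $c_{\max}\le B/r$, and that from $t_0$ onward*
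$$V(\psi(t))\le F+\sum_{x\in H}\Delta_t(x).\tag{4}$$
*Then*
$$\mathrm{ALG}\ge(1-e^{-\lambda}-\eta)\,\mathrm{OPT}-\frac{6\ln m+10}{r\eta}\,\mathbb EF.$$

*Proof.* Let $\tau=\tau_\ell$ be the current threshold. Let $s(t)$ be the cost of the unbought instances outside $H$ that have rate one. Let $z(t)$ be the cost of those among them whose true efficiency $\Delta_t(x)/c_x$ is below $\tau$. We call these instances *stale*.

*Step 1: the gain rate.* Suppose $\ell\ge1$. Every instance of true efficiency at least $\tau$ has rate one, because its frozen efficiency is no smaller. Hence
$$\gamma\ge\sum_{x\in H}\Delta_t(x)+\sum_{x\notin H}(\Delta_t(x)-\tau c_x)^++\tau(s-z).$$
By (3),
$$\gamma\ge V(\psi(t))-\tau(B-s)-\tau z.\tag{5}$$
If $\ell=0$, then $s=z=0$ and $\tau B=F$, so (5) follows from (4). In both cases we also have $\tau s\le\gamma+\tau z$.

*Step 2: the backlog.* Define
$$P(t)=\int_0^{D(t)}\tau_{\lfloor u/h\rfloor}\,du,\qquad\text{so that}\qquad 0\le P(t)\le\frac{h\tau_0(1+\eta)}{\eta}\le\frac{2F}{r\eta}.$$
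Between purchases, $P$ grows at rate $\tau B$. A purchase outside $H$ of cost $c\le h$ crosses at most one level boundary, so it lowers $P$ by at most $(1+\eta)\tau c$. By (2),
$$(\mathbb EP)'\ge\mathbb E[\tau B-(1+\eta)\tau s].$$
Combining this with (5), the bound $\tau s\le\gamma+\tau z$, and Lemmas 1 and 2 gives
$$G'+G\ge\mathrm{OPT}-(\mathbb EP)'-\eta G'-2\,\mathbb E[\tau z].$$
Multiply by $e^{t-t_0-\lambda}$ and integrate over the interval. Integrating by parts and using $P\ge0$, the backlog term costs at most $2\mathbb EF/(r\eta)$. Also $G'\ge0$ and $G\le\mathrm{OPT}$. Therefore
$$\mathrm{ALG}\ge(1-e^{-\lambda}-\eta)\mathrm{OPT}-\frac{2\,\mathbb EF}{r\eta}-2\,\mathbb E\int\tau z\,dt.\tag{6}$$

*Step 3: stale purchases.* Condition on the history at $t_0$, and fix a level $\ell\ge1$. Let $w_i$ be the cost of the instances outside $H$ whose efficiency is at least $\tau_\ell$ at the start of round $i$. Let $w_{r+1}$ be the final value. Then $mB\ge w_1\ge\dots\ge w_{r+1}$.

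Whenever the level is $\ell$ during round $i$, we have $s\le w_i$ and $s-z\ge w_{i+1}$. We bound the integral of $z$ over these times in two cases.

Case 1: $w_i\le B$. The round contributes at most $(w_i-w_{i+1})/r$. All such rounds together contribute at most $B/r=h$.

Case 2: $w_i>B$. Consider the purchases outside $H$ made at level $\ell$ during the round. Their total cost is at most $3h$. Indeed, the backlog is below $(\ell+1)h$ before the first one and at least $(\ell-1)h$ after the last one, and at most $h$ accrues in between.

Apply (2) with weight $c_xz/s$, taken as zero when $s=0$. Since $z/s\le1-w_{i+1}/w_i$, the expected contribution of such rounds is at most
$$3h\;\mathbb E\sum_{i:\,w_i>B}\Big(1-\frac{w_{i+1}}{w_i}\Big)\le3h(\ln m+1).$$
For the last inequality, bound the final term by one. Every other term has $w_{i+1}>B$ and is at most $\ln(w_i/w_{i+1})$, so these terms telescope.

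Each level thus contributes at most $h(3\ln m+4)$. Since $\sum_{\ell\ge1}\tau_\ell=F/(B\eta)$,
$$\mathbb E\int\tau z\,dt\le\frac{(3\ln m+4)\,\mathbb EF}{r\eta}.$$
Substituting into (6) completes the proof. □

**Theorem 1.** *Assume that $f\in[0,1]$, $\varepsilon\in(0,1]$, $r\ge(24\ln m+40)/\varepsilon^2$ and $c_{\max}\le B/r$. With unknown workers, Alg. 1 on $[0,1]$ with $F=1$, $H=\emptyset$ and $\eta=\varepsilon/2$ respects the budget and achieves*
$$\mathrm{ALG}\ge(1-1/e)\,\mathrm{OPT}-\varepsilon.$$

*Proof.* Condition (4) holds because $V\le1$. Apply Lemma 4 with $\lambda=1$ and $\mathrm{OPT}\le1$. □

### C. Known Workers

**Theorem 2.** *For $\varepsilon\in(0,1/4]$ there is $r=O(\varepsilon^{-6}\log(2m))$ with the following property. If the workers are known and $c_{\max}\le B/r$, then Alg. 2 followed by Alg. 1 uses at most $r$ rounds, respects the budget, and has competitive ratio at least $1-1/e-5\varepsilon$.*

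*Proof.* We first show that Alg. 2 always returns a set with $c(H)\le\varepsilon B$.

Suppose not, and write $F=2^jB$ and $y_i=Y_i/F$. By the choice of $F$, every $y_i$ is below $\kappa<1$. Hence the index $j$ is used in all rounds $2,\dots,T$. Let $w_i$ be the cost of the instances of efficiency at least $2^j$ under $\psi_i$. Then
$$mB\ge w_2\ge\dots\ge w_{T+1}>\varepsilon B.$$

Put $\alpha=\theta\varepsilon/8=\varepsilon^2/(8T)$. The scores under $\psi_2$ sum to at least $2^jw_2>\varepsilon F$. Therefore
$$y_1\ge\theta\varepsilon^2/m\ge\alpha^2/m.$$
For $i\ge2$, keeping only the index $j$ in the rates gives $X_i\ge\theta(s_j\beta/w_i)\,2^jw_{i+1}$. That is,
$$y_i\ge y_{i-1}+2\alpha\,\frac{w_{i+1}}{w_i}\sqrt{y_{i-1}}.$$

Call round $i$ *good* if $w_{i+1}\ge w_i/2$. At most $N$ of the rounds $2,\dots,T$ are not good, and a good round adds at least $\alpha\sqrt y$ to $y$.

While $y\le\alpha^2$, a good round at least doubles $y$. So $y\ge\alpha^2$ after at most $N$ good rounds. From then on, each good round increases $\sqrt y$ by at least $\alpha/(1+\sqrt2)>\alpha/3$. At least $T-1-2N=T/2$ good rounds remain. Thus $\sqrt{y_T}\ge\alpha T/6=\varepsilon^2/48$, which contradicts $y_T<\kappa$.

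Now run Alg. 1 with
$$t_0=\varepsilon,\qquad\lambda=1-3\varepsilon,\qquad\eta=\varepsilon,\qquad r'=\lceil9216(6\ln m+10)/\varepsilon^6\rceil\text{ rounds},$$
and put $r=T+r'$. Since $r'\ge T/\varepsilon$, calibration spends at most $\varepsilon^2B+Tc_{\max}\le2\varepsilon B$. Alg. 1 spends at most $(1-3\varepsilon)B+\varepsilon B$, so the budget is respected.

Every instance outside $H$ has efficiency below $F/B$ from time $\varepsilon$ onward. Hence (3) implies (4). If calibration stopped with $F=0$, then $V$ and all terms in the proof of Lemma 4 vanish on that event, so the lemma still applies.

By Lemma 3,
$$\mathbb EF\le\frac{2\,\mathbb EY_T}{\kappa}\le\frac{4\,\mathrm{OPT}}{\kappa}=\frac{9216\,\mathrm{OPT}}{\varepsilon^4}.$$
Lemma 4 now gives the ratio $1-e^{-1+3\varepsilon}-2\varepsilon\ge1-1/e-5\varepsilon$. □

**Theorem 3.** *If the workers are known and $c_{\max}\le B/(2r)$, then Alg. 3 respects the budget and has competitive ratio at least*
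$$\frac{m^{-1/r}}{5r(1+\ln m)}.$$

*Proof.* Each round spends at most $B/r$. Put $g=m^{1/r}$, and let $w_i(\tau)$ be the cost of the instances of efficiency at least $\tau$ under $\psi_i$.

Let $\tau^*$ be the largest $\tau>0$ with $w_r(\tau)>gB$, or zero if there is none. Let $H$ contain the instances of efficiency strictly above $\tau^*$ under $\psi_r$. Then $c(H)\le gB$, so every member of $H$ has rate at least $\zeta/g$ in round $r$. Hence
$$X_r\ge\frac{\zeta}{rg}\sum_{x\in H}\Delta(x\mid\psi_{r+1}).$$

Suppose that $\tau^*>0$, and write $w_i=w_i(\tau^*)$. Since $w_1\le g^rB$ and $w_r>gB$, some round $i<r$ has $w_{i+1}/w_i>1/g$. In that round, every instance of frozen efficiency at least $\tau^*$ has rate at least $\zeta B/w_i$. Therefore
$$X_i\ge\frac1r\cdot\frac{\zeta B}{w_i}\cdot\tau^*w_{i+1}\ge\frac{\zeta}{rg}\,\tau^*B.$$

In all cases, (3) gives $V(\psi_{r+1})\le(rg/\zeta)\sum_iX_i$. Lemmas 2 and 3 yield $\mathrm{OPT}\le(1+2rg/\zeta)\,\mathrm{ALG}$, which implies the claim. □

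### D. Lower Bound

We build on the hidden classes of geometric sizes used in [3]. We add threshold secret sharing [7], so that a few lucky purchases reveal nothing about the rest of a class.

**Theorem 4.** *Let $n\ge k\ge1$, $r\ge1$ and $s\ge0$ be integers. Put $m=n/k$ and $g=\min\{m^{1/(r+s)},\sqrt k\}$. There is a utility in $[0,1]$ satisfying Definition 1, on $n$ instances of unit cost with budget $k$, for which $\mathrm{OPT}\ge1/2$ and every $r$-round pool-based policy has ratio at most*
$$\frac{2r}{k}+\frac1g\Big(\frac{15r}{s+1}+4\Big).$$

*Proof.* Put $L=r+s$ and $u=\lceil e^2k/((s+1)g)\rceil$. Independently assign each instance a class $d(x)\in\{0,\dots,L\}$, with $\Pr(d(x)\ge j)=g^{-j}$. Let $C_j$ be the set of instances of class $j$.

Take a finite field with more than $2^n$ elements. Encode subsets of $E$ as field elements, and instances as distinct nonzero field elements. For each $j<L$, independently choose a uniformly random polynomial $p_j$ of degree below $u$ with $p_j(0)=C_j$. The label of $x\in C_j$ is $(j,p_j(x))$ for $j<L$, and $(L,0)$ for $j=L$. Define
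$$f(S,\phi)=\frac1k\min\Big\{k,\ |S\cap C_L|+\sum_{j<L}\min\{u,|S\cap C_j|\}\Big\}.$$

*Validity.* Call a class $j<L$ *closed* once $u$ of its members have been observed. Their labels then determine $C_j$. Call an unbought instance *live* if it belongs to no closed class. The observed labels determine both the current utility and the set of live instances.

The score is $1/k$ for a live instance while the utility is below one, and zero otherwise. So Definition 1 holds.

A sequential policy can buy only live instances, and it reaches utility one whenever $|C_L|\ge k$. The size $|C_L|$ is binomial with mean at least $k$, so its median is at least $k$. Thus $\mathrm{OPT}\ge1/2$.

*Policies with $r$ rounds.* Fewer than $u$ nonzero evaluations of $p_j$ are uniform and independent of $p_j(0)$. Consequently, given the observations, the live instances have independent classes. Each follows the prior conditioned on avoiding the closed classes.

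The *frontier* of a round is the smallest class that is not closed at its start. A live instance bought in that round is *early* if its class exceeds the frontier. This has conditional probability at most $1/g$. Hence the total number $W$ of early purchases is stochastically dominated by a binomial variable with parameters $k$ and $1/g$. We distinguish two cases.

Case 1: The frontier is never $L$. There are at most $r$ frontier classes, each contributing at most $u$ to $kf$. Every other class contributes only through early purchases. Hence $kf\le ru+W$.

Case 2: Some round has frontier $L$. All $L$ lower classes were closed within the first $r-1$ rounds. At least $s+1$ of them were never the frontier, so they were closed by early purchases alone. Hence $W\ge(s+1)u\ge e^2k/g$. By the Chernoff bound and $k\ge g^2$, this has probability at most $\exp(-e^2k/g)\le1/g$.

Together,
$$\mathrm{ALG}\le\frac{ru}{k}+\frac2g\le\frac rk+\frac1g\Big(\frac{e^2r}{s+1}+2\Big).$$
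Dividing by $\mathrm{OPT}\ge1/2$ finishes the proof. □

**Corollary 1.** *Consider $n$ instances of unit cost, budget $k\le n$, and $m=n/k$.*

*(a) For every fixed $\rho\in(0,1-1/e)$, the number of rounds that a pool-based policy needs to guarantee ratio $\rho$ is $\Theta_\rho(\min\{k,1+\log m\})$.*

*(b) If $k\ge\max\{2r,m^2\}$, the best ratio guaranteed with $r$ rounds lies between $m^{-1/r}/(5r(1+\ln m))$ and $21r\,m^{-1/r}$. This holds both for pool-based policies and for online algorithms with known workers.*

*Proof.* (a) Choose $\varepsilon$ with $1-1/e-5\varepsilon\ge\rho$. Use Theorem 2 if $k$ is at least its number of rounds. Otherwise, use the sequential greedy policy, which takes $k$ rounds and has ratio $1-1/e$ [2].

Conversely, apply Theorem 4 with $s=r$. Ratio $\rho$ requires $r\ge\rho k/4$, or $m^{1/(2r)}\le38/\rho$, or $\sqrt k\le38/\rho$. Each alternative, together with $r\ge1$, gives the lower bound.

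(b) Combine Theorem 3 with Theorem 4 for $s=0$. □

## V. Evaluation

Our evaluation is analytic, and we report no experiments. The table lists guarantees against the fully sequential pool-based optimum.

| Result | Setting | Rounds | Guarantee |
|---|---|---|---|
| [2] | Pool, unit costs | $k$ | $1-1/e$ |
| [3] | Pool, unit costs | $O_\varepsilon(\log n\log k)$ | $1-1/e-\varepsilon$ |
| [8] | Arbitrary order, various costs, known workers, an extra assumption on $f$ | One per label | $(1-1/e)/16$ |
| Corollary 1 | Pool, unit costs | $\Theta_\varepsilon(\min\{k,1+\log m\})$ | $1-1/e-\varepsilon$ |
| Theorem 1 | Random order, small costs, unknown workers, $f\in[0,1]$ | $O(\varepsilon^{-2}\log(2m))$ | $(1-1/e)\mathrm{OPT}-\varepsilon$ |
| Theorem 2 | Random order, small costs, known workers | $O(\varepsilon^{-6}\log(2m))$ | $1-1/e-\varepsilon$ |

No algorithm with polynomially many value queries beats $1-1/e$, even offline with a deterministic utility [9]. The ratio $0.1218$ stated in [1] concerns a single round with fixed scores, so it has a different benchmark.

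## VI. Related Work

**Batch-Mode Active Learning.** The closest work is that of Esfandiari, Karbasi and Mirrokni [3]. They prove the upper bound in the table and a worst-case lower bound of $\Omega(\log n)$ rounds. Tang and Yuan [10] study partially adaptive policies, again with $O(\log n\log k)$ batches. Corollary 1 closes this gap for every $n$ and $k$.

**Parallel Submodular Maximization.** The principle that a random batch either gains value or eliminates many candidates comes from algorithms for deterministic utilities [11], [12]. In that setting, dependence on $\log(n/k)$ is known [13]. Those algorithms may evaluate sets that they later discard. Here labels are revealed only by irreversible purchases, and they can change the scale of the remaining utility. Alg. 2 is designed for this difficulty.

**The Secretary Problem.** Deterministic submodular secretary problems are studied in [14] and, recently, in [15]. Random order also yields $1-1/e-\varepsilon$ with shortlists or a memory buffer [16], [17]. Those analyses likewise exploit that a discarded item has little influence on the run. Fujii and Kashima [18] and Tang and Yuan [8] obtain constant ratios for stream-based active learning under stronger submodularity assumptions, with an update after each purchase. Our contribution is the number of rounds at which $1-1/e$ is approached, and the loss when fewer rounds are used.

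## VII. Conclusion

For adaptive monotone submodular utilities, the number of retraining rounds needed by a large campaign is logarithmic in its oversupply. Frozen scores and random online arrivals do not change this order when costs are small.

Our multiplicative guarantees require a known set of workers, while the guarantee for unknown workers is additive. We have not determined the best dependence on $\varepsilon$, or the lower-order factors multiplying $m^{-1/r}$.
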